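# COUNTING THE DICHOTOMIES OF GAUSSIAN PATTERNS SEPARABLE BY NETWORKS OF LINEAR THRESHOLD UNITS

Claude

*Autonomous unpublished manuscript*

Key Words: Function Counting, Linear Threshold Units, Threshold Networks, Monotone Functions, Random Patterns

### ABSTRACT

Cover's function-counting theorem gives the number of dichotomies separable by one linear threshold unit. We prove an asymptotic counterpart for a layer of $K$ units acting on $N$ independent Gaussian patterns in $d$-space, where $K$ is large, $d\ge K^2$, and $Kd\le N\le de^K$. If the units feed a majority vote or an adjustable threshold unit, then with high probability the logarithm of the number of separable dichotomies is

$$\min\Big\{N\ln2,\ Kd\ln\frac{N}{d\sqrt K}\Big\}+O\Big(Kd\sqrt{\ln K\,\ln\ln(N/d)}\Big).$$

When $\ln(N/d)=K^{o(1)}$, this improves the classical product bound by a factor of at least $K^{(1/2-o(1))Kd}$. The upper bound holds for each monotone output rule. We also obtain matching bounds for networks with a second layer of $Q\le\sqrt K$ units, where the argument of the logarithm becomes $QN/(d\sqrt K)$.

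## I INTRODUCTION AND SUMMARY

Let $X=\{x_1,\dots,x_N\}$ be a set of pattern vectors in $R^d$. For a vector $z$, let $\sigma(z)$ have $k$th coordinate 1 if $z_k>0$ and 0 otherwise. A network with a first layer of $K$ linear threshold units computes

$$f(x)=g\big(\sigma(Wx+b)\big).\tag{1}$$

The rows $w_k$ of the $K\times d$ matrix $W$ are the weight vectors, $b\in R^K$ holds the thresholds, and $g:\{0,1\}^K\to\{0,1\}$ is the *decoder*. For a family $\mathcal G$ of decoders, let $C_{\mathcal G}(X)$ be the number of dichotomies of $X$ obtained as $W$, $b$ and $g\in\mathcal G$ vary.

Cover [1] found this number for one unit, and more generally for surfaces that are linear in their parameters. He listed networks among the subjects left for later study. Networks are not linear in their parameters, and general position no longer determines the count. We therefore count for random patterns.

Section II reviews earlier results and states the counting theorem. Section III contains the main tool, an inequality showing that the joint law of the $K$ outputs is insensitive to a simultaneous displacement of all the thresholds. The upper bound is derived from it in Section IV, and the lower bound is proved in Section V. Sections VI and VII give consequences for capacity and generalization.

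Unlike Cover's formula, ours is not exact. Two questions are left open:

(1) Can the error term be reduced to $O(Kd)$? We achieve this only in the lower bound, when $N$ exceeds a constant multiple of $Kd\ln K$.

(2) What is the count for other pattern distributions, or for $d<K^2$?

## II SEPARATION THEOREMS

The starting point is the following theorem of Cover [1], whose geometric form goes back to Schläfli [2].

*Theorem 1.* If no $d+1$ points of $X$ lie on a hyperplane and $N>d$, then one unit with adjustable threshold separates exactly $C_{N,d+1}$ dichotomies of $X$, where

$$C_{N,m}=2\sum_{i=0}^{m-1}\binom{N-1}{i}.$$

Applying Theorem 1 to each unit gives the product bound used by Mitchison and Durbin [3] and by Baum and Haussler [4]:

$$C_{\mathcal G}(X)\le|\mathcal G|\,C_{N,d+1}^{\,K}=|\mathcal G|\,(N/d)^{Kd}e^{O(Kd)}.\tag{2}$$

In the other direction, Kowalczyk [5] showed that, on a set of configurations of positive probability, multilayer networks separate exactly $C_{N,Kd+1}$ dichotomies. For $N\ge Kd$ this is

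$$\big(N/(Kd)\big)^{Kd}e^{O(Kd)}.\tag{3}$$

Baum [6] separated all dichotomies of about $Kd$ points in general position, and Sakurai [7] did so for order $Kd\ln K$ specially placed points. Baldi and Vershynin [8] found the logarithm of the count on the Boolean cube up to constant factors. There are also nonrigorous replica calculations of the capacity of the majority network [9, 10].

The expressions (2) and (3) differ by a factor $K^{Kd}$. To our knowledge the literature does not determine where the typical count lies. We show that for a threshold output unit and Gaussian patterns it is essentially their geometric mean, or $2^N$ if that is smaller.

*Definition.* A Boolean function is *unate* if in each variable it is either nondecreasing or nonincreasing. A decoder has *order* $Q$ if it is a Boolean function of at most $Q$ unate functions.

Monotone functions and linear threshold functions have order 1. A second layer of $Q$ threshold units, followed by any function of their outputs, has order $Q$.

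*Definition.* For odd $Q$ put $h=(Q+1)/2$, $M=\lfloor K/2\rfloor$, and $V=\sum_k\sigma_k-M$. The decoder $g_Q$ is the parity of the number of integers $j$ with $|j|<h$ and $V>j$.

Thus $g_1$ is the majority vote, and $g_Q$ is computed by $Q$ threshold units and one output unit.

*Theorem 2.* There are absolute constants $K_0$ and $B$ with the following property. Let $K\ge K_0$, $d\ge K^2$, $Kd\le N\le de^K$, and $1\le Q\le\sqrt K$. Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $R^d$, and put

$$L=Kd\ln\frac{QN}{d\sqrt K},\qquad \ell=\ln\frac Nd,\qquad \Lambda=\sqrt{\ln K\,\ln\ell}.$$

(a) Let $\mathcal G$ be a fixed family of at most $e^{Kd}$ decoders of order $Q$. With probability at least $1-e^{-d}$,

$$\ln C_{\mathcal G}(X)\le\min\{N\ln2,\,L\}+O(Kd\Lambda).$$

(b) Let $Q$ be odd. With probability at least $1-e^{-d}$,

$$\ln C_{\{g_Q\}}(X)\ge\min\{N\ln2,\,L\}-O(Kd\ln\ln K).$$

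If $N\ge BKd\ln K$, the right side may be replaced by $L-O(Kd)$.

All implied constants in this paper are absolute. Since $\ln\ln K\le\Lambda$, the bounds agree to within $O(Kd\Lambda)$ whenever $g_Q\in\mathcal G$. For even $Q$ one may use $g_{Q-1}$, which changes $L$ by $O(Kd)$. The error is $o(Kd\ln K)$ when $\ell=K^{o(1)}$.

There are at most $2^{K^2}$ threshold functions of $K$ binary variables. Hence the size condition in (a) holds for every family in Table I. If $d\ge2^K$, it holds for the family of all decoders of order $Q$.

**Table I.** Number of separable dichotomies under the hypotheses of Theorem 2, for $N\ge2Kd\log_2K$, up to a factor $e^{O(Kd\Lambda)}$

| Decoder | Number of dichotomies |
|---|---|
| Majority vote | $(N/(d\sqrt K))^{Kd}$ |
| Adjustable threshold unit | $(N/(d\sqrt K))^{Kd}$ |
| Any fixed monotone function | at most $(N/(d\sqrt K))^{Kd}$ |
| $Q$ adjustable threshold units and an output unit | $(QN/(d\sqrt K))^{Kd}$ |

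From now on the hypotheses of Theorem 2 are in force and $K$ is sufficiently large. We shall use

$$\ln K\le\ell\le K,\qquad \ln\ell\le\Lambda\le\ell/12.$$

The standard normal density is $\phi$, and $A\preceq A'$ means that $A'-A$ is positive semidefinite.

## III DISPLACEMENT OF THRESHOLDS

For independent inputs, the squares of the first-order Fourier coefficients of a Boolean function sum to at most one. This gives the familiar $\sqrt K$ bound on the total influence of a monotone function [11]. Lemma 1 is a substitute for dependent inputs, whose covariance may be singular. Its proof reveals a Gaussian vector in stages, in the spirit of stochastic localization [12].

*Lemma 1.* Let $Y$ be a centered Gaussian vector in $R^n$, $n\le K$. Suppose that its covariance $R$ has unit diagonal, that $R\preceq2I$, and that $1-R_{kl}^2\ge1/\ell$ for $k\ne l$. For a Boolean function $g$ put $G(m)=\mathbb E\,g(\sigma(m+Y))$. Then $G$ is continuously differentiable, and

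$$|\partial_kG(m)|\le\phi(m_k),\qquad |\nabla G(m)|\le e^{5\Lambda}.\tag{4}$$

*Proof:*

Write $\pi=\nabla G$. Let $D_kg$ be the change in $g$ when its $k$th argument goes from 0 to 1. Then

$$\pi_k(m)=\phi(m_k)\,\mathbb E\big[D_kg(\sigma(m+Y))\mid Y_k=-m_k\big].$$

This is continuous in $m$, because every other coordinate has a density given $Y_k$. The first bound in (4) follows.

Differentiating the Gaussian change-of-mean formula gives, for every $u\in R^n$,

$$|Ru\cdot\pi(m)|=\big|\mathbb E[g(\sigma(m+Y))\,u\cdot Y]\big|\le\sqrt2\,|u|.\tag{5}$$

Put $J=\lceil\Lambda/\ln\ell\rceil$ and $\delta=K^{-1/J}$. Then $e^{-\Lambda}\le\delta\le e^{-\Lambda/2}$ and $\ell^{2J}\le e^{4\Lambda}$. Let

$$m'=\big(m+\sqrt{1-\delta^2}\,Y\big)/\delta.$$

Since $\sigma$ is unchanged by positive scaling, $G(m)=\mathbb E\,G(m')$. Hence

$$\pi(m)=\delta^{-1}\mathbb E\,\pi(m').\tag{6}$$

Let $\chi_k$ be the indicator of $|m'_k|\le\ell$, and let $\chi=\operatorname{diag}(\chi_k)$. The event $\chi_k=1$ confines $Y_k$ to an interval of length at most $w=3\delta\ell$. Fix a unit vector $c$, and put $u=\chi c$ and $H=R-I$. Then $\|H\|\le1$, $\mathbb E|u|^2\le w$, and

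$$c=Ru-\chi Hu+(I-\chi)(c-Hu).\tag{7}$$

We claim that

$$\mathbb E|\chi Hu|^2\le\ell^4\delta^2.\tag{8}$$

We use a standard variance inequality. If a Gaussian vector $Z$ has correlation matrix $R'$, then

$$\operatorname{Var}\sum_lf_l(Z_l)\le\|R'\|\sum_l\operatorname{Var}f_l(Z_l).$$

Indeed, the Hermite components of degree $j$ contribute a quadratic form in the $j$th entrywise power of $R'$. That matrix is $\preceq\|R'\|I$ by the Schur product theorem.

Condition on $Y_k=y$. The other coordinates have covariance $\preceq2I$ and variances at least $1/\ell$. Their correlation matrix therefore has norm at most $2\ell$, and $\Pr(\chi_l=1\mid y)\le w\sqrt\ell$. As $H_{kk}=0$,

$$\operatorname{Var}\big((Hu)_k\mid y\big)\le2\ell^{3/2}w\sum_lH_{kl}^2c_l^2.\tag{9}$$

The conditional law of $Y_l$ is normal with mean $R_{kl}y$ and variance $1-R_{kl}^2$. Its density differs from $\phi$ by $O(\sqrt\ell\,|R_{kl}|(1+|y|))$, uniformly. For $|R_{kl}|\le1/2$ this follows by differentiating in the mean and variance. Otherwise it holds because both densities are at most $\sqrt\ell$. Writing $p_l=\mathbb E\chi_l\le w$, we obtain

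$$\big|\mathbb E[(Hu)_k\mid y]\big|\le\Big|\sum_lH_{kl}p_lc_l\Big|+O\big(w\sqrt\ell\,(1+|y|)\big)\sum_lH_{kl}^2|c_l|.\tag{10}$$

Every row and column of $H$ has norm at most one. Consequently

$$\sum_k\Big(\sum_lH_{kl}^2|c_l|\Big)^2\le\sum_{k,l}H_{kl}^2c_l^2\le1.$$

Multiply (9) by $\chi_k$, take expectations, and sum over $k$. The result is at most $2\ell^{3/2}w^2$. The expected squares of (10) sum to $O(\ell w^2)$, where $\|H\|\le1$ is used for the first term. The total is $O(\ell^{7/2}\delta^2)$, which proves (8).

Now take the inner product of (7) with $\pi(m')$. The first term is bounded by (5), and the second by (8) and the Cauchy–Schwarz inequality. The third is at most $2\sqrt K\phi(\ell)\le2\delta$. Using (6) and maximizing over $c$, we find

$$|\pi(m)|\le\ell\delta^{-1/2}+\ell^2\big(\mathbb E|\pi(m')|^2\big)^{1/2}.$$

Repeat the step $m\mapsto m'$ with independent copies of $Y$, obtaining $m^{(0)}=m,\dots,m^{(J)}$. By Minkowski's inequality, the numbers $a_j=(\mathbb E|\pi(m^{(j)})|^2)^{1/2}$ satisfy

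$$a_j\le\ell\delta^{-1/2}+\ell^2a_{j+1}.$$

Each coordinate of $m^{(J)}$ is normal with variance $\delta^{-2J}-1=K^2-1$, so its density is at most $1/K$. The first bound in (4) then gives $a_J^2\le\int\phi^2\le1$. Therefore $a_0\le(J\delta^{-1/2}+1)\ell^{2J}\le e^{5\Lambda}$. ∎

The units of a network may be nearly parallel, so Lemma 1 does not apply directly. We give each unit its own scale by the log-determinant normalization of Barthe [13] and Forster [14]. Put

$$\Psi(A)=\tfrac12\ln\det(I+A^TA),\qquad \eta=e^{-6\Lambda}\frac{Kd}{QN},\qquad \theta_0=\frac{\eta^2}{K}.$$

Then $\eta\le1$ and $\ln(1/\theta_0)\le2\ell+12\Lambda\le3\ell$.

*Lemma 2.* Let $W$ have rows of unit length, and let $x$ be standard Gaussian. There is a matrix $\Theta=\operatorname{diag}(\theta_k)$, with $\theta_0\le\theta_k\le1$, such that

$$\Psi(\Theta^{-1}W)\le\tfrac12\sum_k\ln(1/\theta_k)+4K.\tag{11}$$

Moreover, for every decoder $g$, every $b$, and every $r$ with $|r_k|\le2\eta\sqrt{\theta_k/K}$,

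$$\big|\mathbb E\,g(\sigma(Wx+b+r))-\mathbb E\,g(\sigma(Wx+b))\big|\le e^{6\Lambda}\eta=\frac{Kd}{QN}.\tag{12}$$

*Proof:*

Let $\lambda=1/2+1/\ell$ and $t_k=\ln(1/\theta_k)$. Choose $t\in[0,\ln(1/\theta_0)]^K$ to minimize $\Psi(\Theta^{-1}W)-\lambda\sum_kt_k$. The value at $t=0$ is at most $K/2$, and $\sum_kt_k\le3K\ell$. This gives (11).

Define

$$\Gamma=(I+W^T\Theta^{-2}W)^{-1},\qquad P=\Theta^{-1}W\Gamma W^T\Theta^{-1}.$$

Then $0\preceq P\preceq I$ and $\partial\Psi/\partial t_k=P_{kk}$. Call unit $k$ *fine* if $\theta_k=\theta_0$, and *coarse* otherwise. Minimality gives $P_{kk}\ge\lambda$ for every coarse unit.

Write $x=\bar x+\zeta$, with independent centered Gaussian terms of covariances $I-\Gamma$ and $\Gamma$. The variance of $w_k\cdot\zeta$ is $s_k^2=\theta_k^2P_{kk}$. Since $\Gamma\preceq(I+\theta_k^{-2}w_kw_k^T)^{-1}$, we have $s_k^2\le1/2$. Thus $w_k\cdot\bar x$ has density at most $0.6$.

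In both expectations in (12), replace the output of each fine unit by the indicator of $w_k\cdot\bar x+b_k>0$. For such a unit $s_k\le\theta_0$ and $|r_k|\le2\theta_0$. The total change is therefore at most $4K\theta_0=4\eta^2$.

For the coarse units put $Y_k=w_k\cdot\zeta/s_k$. The covariance $R$ of these variables satisfies $R\preceq I/\lambda\preceq2I$. Since $I-P\succeq0$, we have $P_{kl}^2\le(1-P_{kk})(1-P_{ll})$ for $k\ne l$. Hence $|R_{kl}|\le(1-\lambda)/\lambda\le1-2/\ell$. So Lemma 1 applies conditionally on $\bar x$, with $m_k=(w_k\cdot\bar x+b_k)/s_k$.

The displacement of $m_k$ is $\xi_k=r_k/s_k$, and $\xi_k^2\le8\eta^2/(K\theta_k)\le8$. Let $A$ be the set of coarse units with $|m_k|\le\ell+3$. Then $\Pr(k\in A)\le2\ell\theta_k$, so

$$\mathbb E\sum_{k\in A}\xi_k^2\le16\ell\eta^2.$$

Move the coordinates in $A$ using the second bound in (4), and the others using the first. The left side of (12) is at most

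$$4\eta^2+4\sqrt\ell\,e^{5\Lambda}\eta+3K\phi(\ell)\le e^{6\Lambda}\eta.\qquad∎$$

## IV SEPARABILITY BY DECODERS OF ORDER Q

We cover the space of networks by cells. Monotonicity and Lemma 2 will show that few patterns can change class within a cell.

*Proof of Theorem 2(a):*

The bound $2^N$ is trivial, so it suffices to bound $\ln C_{\mathcal G}(X)$ by $L+O(Kd\Lambda)$.

*A regularity event.* Put $q=\lceil d/\ell\rceil$. The set $X$ has at most $(eN/q)^q\le e^{4d}$ subsets of size at most $q$. Let $\mathcal E$ be the event that

- $|x_i|<e^d$ for all $i$, and
- for every unit vector $v$, fewer than $q$ patterns have $|v\cdot x_i|>\ell$.

The first condition fails with probability at most $Nde^{-2d}$. If the second fails, some $q$ patterns form a matrix of norm greater than $\ell\sqrt q$. Then $\sum(v\cdot x_i)^2>q\ell^2/4$ over these patterns, for some $v$ in a fixed $\frac12$-net of the sphere of size at most $5^d$. By the chi-square tail bound, this has probability at most $e^{4d}5^d2^{q/2}e^{-q\ell^2/16}$. Hence $\Pr(\mathcal E)\ge1-e^{-d}/2$.

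On $\mathcal E$, every separable dichotomy is obtained with $|w_k|=1$ and $|b_k|\le e^d$.

*Counting the cells.* For each such $W$ fix $\Theta$ as in Lemma 2, and round each $\theta_k$ down to a power of two, $\vartheta_k$. This divides the matrices $W$ into at most $e^{Kd}$ classes. Fix one class and put $r_k=\eta\sqrt{\vartheta_k/K}$.

Call two matrices *close* if, for every $k$, their $k$th rows are within distance $r_k/(2\ell)$. Let $\mathcal N$ be a maximal subset of the class with no two members close.

For $W\in\mathcal N$ put $A=\operatorname{diag}(\vartheta_k)^{-1}W$, and surround the $k$th row of $A$ by a ball of radius

$$\epsilon_k=\frac{r_k}{4\ell\vartheta_k}=\frac{\eta}{4\ell\sqrt{K\vartheta_k}}\le1.$$

The products of these balls are disjoint for different $W$. If $U$ has rows of norm at most one, then

$$I+(A+U)(A+U)^T\preceq2(I+AA^T+UU^T),$$

and so $\Psi(A+U)\le\Psi(A)+K$. Rounding the scales increases $\Psi$ by at most $K\ln2$. By (11), all the products of balls therefore lie in $\{\Psi\le\beta\}$, where

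$$\beta=\tfrac12\sum_k\ln(1/\vartheta_k)+6K\le2K\ell.$$

Let $\omega_d$ be the volume of the unit ball. Integrate one row at a time, using $\det(S+aa^T)=(1+a^TS^{-1}a)\det S$ and substituting $a=S^{1/2}u$. This gives

$$\int e^{-(d+K)\Psi(A)}\,dA=\prod_{j=1}^K\int_{R^d}(1+|u|^2)^{-(d+j)/2}\,du\le\big((d+1)\omega_d\big)^K.$$

Comparison of volumes now yields

$$\ln|\mathcal N|\le(d+K)\beta+K\ln(d+1)+d\sum_k\ln(1/\epsilon_k).$$

The terms $d\ln\vartheta_k$ cancel, and $K\beta\le2K^3\le2Kd$. Therefore

$$\ln|\mathcal N|\le Kd\ln\frac{4\ell\sqrt K}{\eta}+O(Kd)=L+O(Kd\Lambda).$$

A *center* is a pair $(\tilde W,\tilde b)$, with $\tilde W\in\mathcal N$ and each $\tilde b_k$ in a grid of spacing $r_k/2$ on $[-e^d,e^d]$. Each grid has $e^{O(d)}$ points. Over all classes there are at most $e^{L+O(Kd\Lambda)}$ centers, and they do not depend on $X$. Assign each $(W,b)$ to a center of its class with $\tilde W$ close to $W$ and $|b_k-\tilde b_k|\le r_k/2$.

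*Counting within a cell.* Fix a center and a decoder $g\in\mathcal G$, and write $\tilde z=\tilde Wx+\tilde b$. Let $g'$ be one of the unate functions from which $g$ is formed. On the box $|z_k-\tilde z_k|\le r_k$, the function $g'(\sigma(z))$ attains its maximum and minimum at two opposite corners $\tilde z\pm r'$. The signs in $r'_k=\pm r_k$ depend only on $g'$.

The probability that $g'(\sigma(z))$ is not constant on the box thus equals

$$\mathbb E\,g'(\sigma(\tilde z+r'))-\mathbb E\,g'(\sigma(\tilde z-r')).$$

By (12), this is at most $Kd/(QN)$. Let $\mathcal D$ be the set of $x$ for which $g(\sigma(z))$ is not constant on the box. Summing over the unate functions shows that $\mathcal D$ has Gaussian measure at most $Kd/N$. Hence

$$\mathbb E\,2^{|X\cap\mathcal D|}\le(1+Kd/N)^N\le e^{Kd}.\tag{13}$$

Let $(W,b)$ be assigned to this center. On $\mathcal E$, for each $k$, the values $w_k\cdot x_i+b_k$ and $\tilde w_k\cdot x_i+\tilde b_k$ differ by more than $r_k$ for fewer than $q$ patterns. The patterns on which the network disagrees with its center therefore form a union of a subset of $X\cap\mathcal D$ and $K$ sets of size less than $q$. So the cell supplies at most $e^{4Kd}2^{|X\cap\mathcal D|}$ dichotomies.

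Summing (13) over centers and decoders gives

$$\mathbb E\big[C_{\mathcal G}(X)\,1_{\mathcal E}\big]\le e^{L+O(Kd\Lambda)}.$$

Markov's inequality, with factor $2e^d$, completes the proof. ∎

## V RANDOM NETWORKS

Draw two networks with decoder $g_Q$ from a common distribution, independently of each other and of $X$. Let $\Delta$ be the Gaussian measure of the set where they disagree. Given $X$, they induce the same dichotomy with probability at least $1/C_{\{g_Q\}}(X)$. By Markov's inequality, with probability at least $1-e^{-d}$,

$$C_{\{g_Q\}}(X)\ge\frac{e^{-d}}{\mathbb E(1-\Delta)^N}.\tag{14}$$

It remains to choose distributions that make the denominator small. Following Baum [6], we use nearly opposite pairs of units, whose votes cancel outside a thin region. There are $M$ pairs, and if $K$ is odd the last unit is held at 0. Write

$$x=(t,y)\in R^M\times R^n,\qquad n=d-M.$$

Primes refer to the second network.

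Let $0<\kappa\le1/32$ and $\theta=\kappa Q^2/K$. Choose vectors $u_k,v_k$ independently and uniformly in the shell $\{v\in R^n:1/2\le|v|\le1\}$. The units of pair $k$ test

$$t_k>(u_k-\theta v_k)\cdot y\qquad\text{and}\qquad t_k<(u_k+\theta v_k)\cdot y.$$

Almost everywhere $V=\sum_kV_k$, where $V_k=\operatorname{sgn}(v_k\cdot y)$ if $t_k$ lies in the interval

$$I_k(y)=\{\tau:|\tau-u_k\cdot y|<\theta|v_k\cdot y|\},$$

and $V_k=0$ otherwise. We have $\mathbb E_xV_k^2\le\theta$. For fixed $x$, the $V_k$ are independent and have mean zero over the choice of parameters. So with probability at least $1/2$ the network satisfies $\mathbb E_xV^2\le\kappa Q^2$. Call such a network *tame*.

For two networks put

$$\rho_k=\max\Big\{|u_k-u'_k|,\ \theta\min_\pm|v_k\pm v'_k|\Big\},\qquad D=\sum_k\min\{\rho_k,\theta\}.$$

*Lemma 3.* Two tame networks satisfy the following bounds.

(i) If $\kappa$ is a sufficiently small absolute constant, then $\Delta\ge c\min\{1,D\}$ for an absolute constant $c\in(0,1)$.

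(ii) If $\kappa=1/\ln K$ and $D\ge\ln^6K$, then $\Delta\ge1/2-O(1/\ln K)$.

*Proof:*

Given $y$, the pairs $(V_k,V'_k)$ are independent. The difference $V_k-V'_k$ is odd with probability $\Delta_k(y)$, the Gaussian measure of $I_k\triangle I'_k$.

Two intervals with centers $a,a'$ and half-lengths $r,r'$ have a symmetric difference of length

$$2\min\big\{\max(|a-a'|,|r-r'|),\ r+r'\big\}.\tag{15}$$

In particular $(\mathbb E\Delta_k^2)^{1/2}\le4\min\{\rho_k,\theta\}$.

Let $\kappa\le\epsilon\le1/32$. Call $k$ *good* for $y$ if

- $|a\cdot y|\ge\epsilon|a|$ for $a=u_k-u'_k,\ v_k+v'_k,\ v_k-v'_k,\ v_k$, and
- $|a\cdot y|\le\sqrt{2\ln(1/\epsilon)}$ for $a=u_k,\ u'_k,\ v_k,\ v'_k$.

Each $k$ is good with probability at least $1-8\epsilon$. For good $k$ we have $\phi\ge\epsilon^4/3$ on both intervals, and (15) gives

$$\tfrac13\epsilon^5\min\{\rho_k,\theta\}\le\Delta_k(y)\le\tfrac12.$$

By Markov's inequality, the good indices carry at least half of $D$ with probability at least $1-16\epsilon$.

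Let $\mathcal O$ be the event that $V-V'$ is odd. Its probability given $y$ is $\frac12\big(1-\prod_k(1-2\Delta_k)\big)$. Hence

$$\Pr(\mathcal O)\ge\tfrac12(1-16\epsilon)\big(1-e^{-\epsilon^5D/3}\big).\tag{16}$$

The decoder $g_Q$ alternates on the range $-h<V\le h$. By tameness, $\Pr(|V|\ge h)\le4\kappa$. So $\Delta\ge\Pr(\mathcal O)-8\kappa$, and taking $\epsilon=\kappa$ proves (ii).

For (i), note that $V(-x)=-V(x)$ almost everywhere. If $\mathcal O$ holds and $|V|,|V'|\le h$, the networks therefore disagree at $x$ or at $-x$.

If $\mathcal O$ holds and $|V|>h$, then for some $k$ the difference $V_k-V'_k$ is odd and $|V-V_k|\ge h$. These two events are independent given $y$, and the second has probability at most $16\kappa$. The Cauchy–Schwarz inequality bounds their joint probability by $16\sqrt\kappa\min\{\rho_k,\theta\}$. Combining this with tameness gives

$$\Pr(\mathcal O,\ |V|>h)\le16\sqrt\kappa\min\{1,D\}.$$

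The same bound holds for $V'$. Thus $2\Delta\ge\Pr(\mathcal O)-32\sqrt\kappa\min\{1,D\}$. Use (16) with $\epsilon=1/32$, and take $\kappa$ small. ∎

*Lemma 4.* If $d\le a\le de^K$ and $a\theta\ge2d\ln(a/d)$, then for two independent networks of the above form,

$$\ln\mathbb E\,e^{-aD}\le-Kd\ln(a\sqrt\theta/d)+O(Kd).$$

This remains true if both are conditioned to be tame.

*Proof:*

Comparison of volumes gives $\Pr(\rho_k\le r)\le8r^{2n}\theta^{-n}$. Hence

$$\mathbb E\,e^{-a\min\{\rho_k,\theta\}}\le e^{-a\theta}+8\,(2n)!\,a^{-2n}\theta^{-n}\le9\Big(\frac{2d}{a\sqrt\theta}\Big)^{2n}.$$

Multiply over the $M$ independent pairs, and use $0\le Kd-2Mn\le2d$ and $\ln(a/d)\le K$. Conditioning on tameness multiplies the expectation by at most 4. ∎

*Proof of Theorem 2(b):*

Put $\nu=\ln K$. We bound the denominator of (14) in three cases.

*Case 1: $N\ge BKd\nu$.* Use tame networks, with $\kappa$ and $c$ as in Lemma 3(i). Then

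$$\mathbb E(1-\Delta)^N\le e^{-cN}+\mathbb E\,e^{-cND}.$$

If $B$ is large enough, then $c\kappa N\ge2Kd\ell$. Thus $cN\ge L$, and Lemma 4 applies with $a=cN$. The right side is at most $e^{-L+O(Kd)}$, as required.

In the remaining cases $Kd\le N<BKd\nu$, so

$$N/\nu=O(Kd),\qquad L=Kd\ln(Q\sqrt K)+O(Kd\ln\nu).\tag{17}$$

*Case 2: $N<BKd\nu$ and $Q\ge\nu^5$.* Use tame networks with $\kappa=1/\nu$. Lemma 4 applies with $a=Kd/\nu^6$, since $a\theta\ge d\nu^3$. It gives

$$\Pr(D<\nu^6)\le e^{Kd}\,\mathbb E\,e^{-aD}\le e^{-L+O(Kd\ln\nu)}.$$

By Lemma 3(ii) and (17),

$$\mathbb E(1-\Delta)^N\le2^{-N}e^{O(Kd)}+e^{-L+O(Kd\ln\nu)},$$

which is the required bound.

*Case 3: $N<BKd\nu$ and $Q<\nu^5$.* Here we use a different distribution. The estimate is organized by the number of shared components, as for sparse superposition codes [15].

Let $u_1,\dots,u_M$ be a uniformly random orthonormal system in $R^n$. Put $\theta=\nu^{12}/K$ and $s=\nu^{25}/K$. The units of pair $k$ test $\theta t_k\pm u_k\cdot y>0$. Then, almost everywhere,

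$$V=\sum_{k\in A}\operatorname{sgn}t_k,\qquad A=\{k:|u_k\cdot y|<\theta|t_k|\}.$$

For a fixed network, $A$ is a binomial random subset whose mean size is asymptotic to $\nu^{12}/\pi$. The signs of the $t_k$ are independent of $(A,A')$. It follows that $\Pr(|V|<h)=O(Q/\nu^6)=O(1/\nu)$. Outside this event, $2g_Q-1=\operatorname{sgn}V$.

Fix two networks. Let $S=\{k:1-(u_k\cdot u'_k)^2\le s^2\}$ and $\alpha=|S|/M$. For $k\notin S$, the pair $(u_k\cdot y,u'_k\cdot y)$ has density at most $1/(2\pi s)$. Hence

$$\Pr(A\cap A'\not\subset S)\le M\theta^2/s\le1/\nu.$$

Let $\hat f_A(T)$ be the Fourier coefficients of $\operatorname{sgn}V$ as a function of the signs, with $\operatorname{sgn}0=0$. They vanish unless $T\subset A$ and $|T|$ is odd. When $A\cap A'\subset S$, Parseval's identity bounds the conditional expectation of $\operatorname{sgn}V\operatorname{sgn}V'$ by

$$\tfrac12\sum_{T\subset S}\big(\hat f_A(T)^2+\hat f_{A'}(T)^2\big).$$

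Put $\mu_j=\mathbb E\sum_{|T|=j}\hat f_A(T)^2$, so that $\sum_j\mu_j\le1$. The law of $A$ is invariant under permutations, so the sets $T\subset S$ of size $j$ contribute at most $\alpha^j\mu_j$ on average. By the central limit theorem $\mu_1\to2/\pi<2/3$ as $K\to\infty$. Therefore

$$\mathbb E_x[\operatorname{sgn}V\operatorname{sgn}V']\le\tfrac23\alpha+\tfrac13\alpha^3+1/\nu\le2^\alpha-1+1/\nu.$$

For the last step, the function $2^\alpha-1-\frac23\alpha-\frac13\alpha^3$ vanishes at 0 and 1. Its derivative is concave on $[0,1]$ and positive at 0, so the function is nonnegative there. We conclude that

$$1-\Delta\le2^{\alpha-1}e^{O(1/\nu)}.$$

If $u$ is uniform on the unit sphere of $R^j$, then $1-u_1^2$ has density proportional to $z^{(j-3)/2}(1-z)^{-1/2}$. The last factor is increasing, so $\Pr(1-u_1^2\le s^2)\le s^{j-1}$. Revealing the $u'_k$ in order, we see that each $k$ belongs to $S$ with conditional probability at most $s^{n-M}$. Hence

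$$\mathbb E(1-\Delta)^N\le e^{O(N/\nu)}\big(2^{-N/M}+s^{n-M}\big)^M\le e^{O(Kd)}\max\big\{2^{-N},\ s^{M(n-M)}\big\}.$$

Finally, $M(n-M)\ln(1/s)\ge\frac12Kd\ln K-O(Kd\ln\nu)$. Since $Q<\nu^5$, this is at least $L-O(Kd\ln\nu)$ by (17). ∎

## VI RANDOM DICHOTOMIES, CAPACITY

The two terms of the minimum in Theorem 2 cross near

$$N^*=Kd\log_2(Q\sqrt K).$$

*Proposition 1.* Fix $0<\epsilon<1$, and let $K\to\infty$ with $d\ge K^2$ and $Q\le\sqrt K$. For Gaussian patterns the following statements hold with probability tending to one.

(i) If $N\ge(1+\epsilon)N^*$, a family $\mathcal G$ as in Theorem 2(a) separates at most a fraction $2^{-\epsilon N^*/2}$ of the dichotomies.

(ii) If $Q$ is odd and $N=\lfloor N^*\rfloor$, the decoder $g_Q$ separates all but a vanishing fraction of the dichotomies with $o(N)$ errors.

*Proof:*

For $N=\lfloor N^*\rfloor$ and for $N=\lceil(1+\epsilon)N^*\rceil$, we have $L=(1+o(1))N^*\ln2$ and $Kd\Lambda=o(N^*)$. Theorem 2(a) gives (i) at the second value. Adding a pattern at most doubles the count, so (i) persists for larger $N$.

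At the first value, Theorem 2(b) gives $2^{N-o(N)}$ separable dichotomies. By concentration of measure on the discrete cube, almost every dichotomy is within Hamming distance $o(N)$ of one of them. ∎

In particular, no fixed monotone decoder has a separating capacity above $(\frac12+o(1))\log_2K$ Gaussian patterns per weight. The product bound (2) gives only $(1+o(1))\log_2K$. Part (ii) allows a few errors, and we do not claim error-free separation of most dichotomies at $N^*$.

## VII GENERALIZATION

Following Cover [1], call $x_{n+1}$ *ambiguous* for a separable dichotomy of $x_1,\dots,x_n$ if both extensions of that dichotomy are separable. Let $F_n$ be the fraction of separable dichotomies for which this happens. For one unit and $n\gg d$, Cover found $F_n\approx d/n$.

*Proposition 2.* Let $K$, $d$, $Q$, $\mathcal G$ and the patterns be as in Theorem 2, with $Q$ odd and $g_Q\in\mathcal G$. Let $2Kd\log_2K\le N_1<N_2\le de^K$. With probability at least $1-4e^{-d}$,

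$$\sum_{n=N_1}^{N_2-1}\ln(1+F_n)=Kd\ln\frac{N_2}{N_1}+O\Big(Kd\sqrt{\ln K\,\ln\ln(N_2/d)}\Big).\tag{18}$$

*Proof:*

Adding $x_{n+1}$ multiplies the number of separable dichotomies by $1+F_n$. Apply both parts of Theorem 2 at $N_1$ and at $N_2$. At both values $L\le N\ln2$, and subtraction gives (18). ∎

If $N_2/N_1\ge K^\epsilon$ and $N_2\le dK^{1/\epsilon}$ for a fixed $\epsilon>0$, the right side of (18) is $(1+o(1))\sum_nKd/n$. In this averaged sense, Cover's law of ambiguity holds for networks with $d$ replaced by the number $Kd$ of first-layer weights.

## REFERENCES

1. T. M. Cover, "Classification and Generalization Capabilities of Linear Threshold Units," Report RADC-TDR-64-32, Rome Air Development Center (1964).
2. L. Schläfli, *Gesammelte Mathematische Abhandlungen I* (Birkhäuser, Basel, 1950).
3. G. J. Mitchison and R. M. Durbin, "Bounds on the Learning Capacity of Some Multi-Layer Networks," *Biological Cybernetics* **60** (1989).
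4. E. B. Baum and D. Haussler, "What Size Net Gives Valid Generalization?" *Neural Computation* **1** (1989).
5. A. Kowalczyk, "Counting Function Theorem for Multi-Layer Networks," *Advances in Neural Information Processing Systems* **6**, pp. 375–382 (1993).
6. E. B. Baum, "On the Capabilities of Multilayer Perceptrons," *Journal of Complexity* **4** (1988).
7. A. Sakurai, "Tighter Bounds of the VC-Dimension of Three-Layer Networks," *Proceedings of the World Congress on Neural Networks* (1993).
8. P. Baldi and R. Vershynin, "The Capacity of Feedforward Neural Networks," *Neural Networks* **116** (2019).
9. R. Urbanczik, "Storage Capacity of the Fully-Connected Committee Machine," *Journal of Physics A* **30** (1997).
10. Y. Xiong, C. Kwon, and J.-H. Oh, "The Storage Capacity of a Fully-Connected Committee Machine," *Advances in Neural Information Processing Systems* **10** (1997).
11. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
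12. R. Eldan, "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geometric and Functional Analysis* **23** (2013).
13. F. Barthe, "On a Reverse Form of the Brascamp–Lieb Inequality," *Inventiones Mathematicae* **134** (1998).
14. J. Forster, "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences* **65** (2002).
15. A. Joseph and A. R. Barron, "Least Squares Superposition Codes of Moderate Dictionary Size Are Reliable at Rates up to Capacity," *IEEE Transactions on Information Theory* **58** (2012).
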